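# Topsøe's Code Length Games When Codewords Cannot Be Withdrawn

Claude

*Autonomous unpublished manuscript*

Topsøe's minimax theorems supply an optimal code for a convex set of distributions. We ask how much of them survives if the distributions are disclosed one at a time, only a bound on the value is announced, and the (real-valued) codeword lengths may never increase. For the relative game with an atomless reference measure, finite divergences, and minimum divergence at least $a$, we find the best guaranteed improvement for every $a$. It is zero precisely when $a\le 1-\gamma$, where $\gamma$ is Euler's constant. For the absolute game on a countably infinite state space, with maximum entropy at most $h$, the best guaranteed length is $h+1-(c_*+o(1))/h^2$ as $h\to\infty$, where $c_*=3.787\ldots$ comes from the first zero of the Airy function.

## INTRODUCTION OF THE INCREMENTAL GAMES

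We use the notation of Topsøe [13]. Logarithms are natural, $\langle\varphi,\mu\rangle$ is an expectation, $H$ is entropy, $D$ is divergence, and

$$H_{\max}(C)=\sup_{\mu\in C}H(\mu),\qquad D_{\min}(C\|\eta)=\inf_{\mu\in C}D(\mu\|\eta).$$

Our observer must leave room for later codewords, so we allow inequality in Kraft's condition. A *code* on a countable set $I$ is a function $\kappa:I\to[0,\infty]$ with $\sum e^{-\kappa(i)}\le1$. A *codeimprovement*, relative to a distribution $\eta$ on any measurable space, is a measurable function $\Delta$ with values in $[-\infty,\infty)$ and $\int e^\Delta d\eta\le1$.

Let $C$ be convex. By Theorem 3 of [13], if $H_{\max}(C)\le h$, then one code satisfies $\langle\kappa,\mu\rangle\le h$ throughout $C$. By Theorem 9 of [13], if all members of $C$ have finite divergence from $\eta$ and $D_{\min}(C\|\eta)\ge a$, then one codeimprovement satisfies $\langle\Delta,\mu\rangle\ge a$ throughout $C$. There are extensions to other loss functions [7] and to sets of reference measures [12]. In all these results the observer knows $C$ before acting.

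Suppose instead that the observer knows only $h$ or $a$, and that nature presents distributions $\mu_1,\mu_2,\dots$ in turn. Each must be served when it appears. The observer may give a state a new, shorter codeword, but may not take back a codeword already issued. This is the restriction under which codes are built in algorithmic information theory [5].

In the *incremental absolute game*, $I=\{1,2,\dots\}$. A finite or infinite sequence $(\mu_n)$ is *consistent* if its convex hull $C$ has $H_{\max}(C)\le h$. A *strategy* answers each consistent $\mu_1,\dots,\mu_n$ with a code $\kappa_n$, in such a way that $\kappa_1\ge\kappa_2\ge\cdots$. Put

$$R(h)=\inf_{\text{strategies}}\ \sup_{(\mu_n)}\ \sup_n\ \langle\kappa_n,\mu_n\rangle .$$

In the *incremental relative game*, $a\ge0$, and consistency means that $D(\mu_n\|\eta)<\infty$ for all $n$ and $D_{\min}(C\|\eta)\ge a$. The answers are codeimprovements $\Delta_1\le\Delta_2\le\cdots$, and we put

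$$V_\eta(a)=\sup_{\text{strategies}}\ \inf_{(\mu_n)}\ \inf_n\ \langle\Delta_n,\mu_n\rangle .$$

By monotonicity, a guarantee for $\mu_n$ remains valid in all later rounds.

It does not suffice to replay the optimal strategy of [13] in every round. If nature presents $N$ distinct unit masses, the successive centers of attraction are uniform on $1,2,\dots,N$ points. Keeping the shortest codeword of every state gives the unbounded Kraft sum $1+\frac12+\dots+\frac1N$.

Our main result, Theorem 2, determines $V_\eta(a)$ for atomless $\eta$ and exhibits an optimal strategy. Theorem 3 shows that this value vanishes up to $a=1-\gamma=0.4227\ldots$. In that range an informed observer gains at least $a$, while ours can guarantee nothing beyond the reference code. Theorem 1 treats the absolute game for large $h$.

These games are online covering problems with a convex objective. The following rule for the observer is of the primal–dual type used for such problems in [4], [1] and [11].

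**Lemma 1.** Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $|\log\psi(y)|\le \text{const}\cdot(1+|\log y|)$ for $y>0$. Put $G(y)=\int_0^y\log\psi$, and let $\theta$ be real. Let $g_1,g_2,\dots$ be probability densities with respect to a measure $\lambda$, with $\int g_n|\log g_n|\,d\lambda<\infty$. Define $y_0=0$ and $y_n=y_{n-1}+\tau_ng_n$, where $\tau_n$ is the least $\tau\ge0$ for which

$$\int g_n\log\psi(y_{n-1}+\tau g_n)\,d\lambda\ge\theta. \tag{1}$$

Then every $\tau_n$ exists, and with $T_n=\tau_1+\dots+\tau_n$ we have

$$\int G(y_n)\,d\lambda\le\theta T_n. \tag{2}$$

*Proof.* The functions $y\ge0$ for which $y(1+|\log y|)$ is integrable form a convex cone, and $G(y)$ is integrable for each of them. For $\tau>0$ the function $y=y_{n-1}+\tau g_n$ lies in this cone and $g_n\le y/\tau$, so the integral in (1) is finite. By monotone convergence it is continuous in $\tau\ge0$, possibly with the value $-\infty$ at $0$, and it tends to $\infty$ with $\tau$. Hence $\tau_n$ exists, and (1) is an equality at $\tau_n$ if $\tau_n>0$. Convexity of $G$ gives

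$$G(y_n)-G(y_{n-1})\le\tau_ng_n\log\psi(y_n).$$

Integrating and summing yields (2). □

**Proposition 1.** For all $h$, $a$ and $\eta$ we have $R(h)\le h+1$ and $V_\eta(a)\ge a-1$.

*Proof.* In the relative game take $\lambda=\eta$, $g_n=d\mu_n/d\eta$, $\psi(y)=y$ and $\theta=a-1$. Then $T_n>0$, and $y_n/T_n$ is the density of a member of $C$. Therefore

$$\int y_n\log y_n\,d\lambda\ge T_n(a+\log T_n). \tag{3}$$

As $G(y)=y\log y-y$, (2) and (3) give $T_n\le1$. So $\Delta_n=\log y_n$ is a codeimprovement, and its payoff is at least $a-1$. For the absolute game use counting measure, $a=-h$ and $\kappa_n=-\log y_n$. □

We regard this bound as preliminary. The general covering bounds of [1] and [11] grow with the number of variables in a constraint and do not yield it. But Kesselheim, Molinaro, Patton and Singla [10] obtain online guarantees from maximal inequalities for the posterior mean of the offline optimum, and from that viewpoint the loss of one nat corresponds to the constant $e$ in the exponential form of Doob's inequality. Our concern is the true loss at a given level $a$ or $h$.

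## A SPECIAL SYSTEM

From now on $U$ is uniform on $(0,1)$ and independent of all other random variables. We write $\mathcal H(X)$ for differential entropy and $D(X\|Y)$ for the divergence between two laws. Call $X$ *regular* if it is positive and bounded and has a density with $\mathcal H(X)$ finite. For any positive $X$, the product $UX$ has the nonincreasing density

$$f(t)=\mathbf E[1/X;\ X\ge t],\qquad t>0,$$

as in Khinchin's representation of unimodal laws.

Nature will use uniform distributions on randomly shrinking sets, a device familiar from online matching [9]. One such chain is of no use here, since its first member has the largest entropy and the code adapted to it serves all the others. We therefore run many chains, started at different times, and let each $\mu_r$ contain one set from every stage.

**Lemma 2.** Let $0=n_0<n_1<\dots<n_K$ and $N\ge K$ be integers, and put $L=N-K+1$. Let $X\le n_K$ be regular, and let $X'$ be the least $n_k$ with $n_k\ge X$. On a set of $Nn_K$ states there is a random sequence $\mu_1,\dots,\mu_L$ with the following properties.

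(i) Its convex hull $C$ always satisfies $H_{\max}(C)\le\mathcal H(UX')+\log N$.

(ii) If $\kappa_1\ge\dots\ge\kappa_L$ are codes and $\kappa_r$ is determined by $\mu_1,\dots,\mu_r$, then

$$\frac1L\sum_{r=1}^L\mathbf E\langle\kappa_r,\mu_r\rangle\ge\mathcal H(X)+\log L .$$

*Proof.* Divide the states into $N$ blocks of size $n_K$, and order each block uniformly at random, independently of the others. Let $A_{j,k}$ consist of the first $n_k$ states of block $j$. Write $u(A)$ for the uniform distribution on $A$, put $m_k=\mathbf P(X'=n_k)$, and define

$$\mu_r=\sum_{k=1}^K m_k\,u(A_{r+k-1,\,k}).$$

Every $\mu_r$ gives the total mass $f_s=\sum_{k:\,n_k\ge s}m_k/n_k$ to the states that occupy position $s$ in their blocks. This is also the density of $UX'$ on $(s-1,s)$. Give each state in position $s$ the length $\log(N/f_s)$. This defines a code $\kappa^*$ with $\langle\kappa^*,\mu\rangle=\mathcal H(UX')+\log N$ for all $\mu\in C$. Since $H(\mu)\le\langle\kappa^*,\mu\rangle$, (i) follows.

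For (ii), put $B_{j,k}=A_{j,k}\setminus A_{j,k-1}$, $d_k=n_k-n_{k-1}$, and

$$\nu_r=\sum_{k=1}^K m_k\,u(B_{r+k-1,\,k}),\qquad \nu=\frac1L\sum_{r=1}^L\nu_r .$$

Condition on all the sets $A_{j,k}$ with $j-k+1\le r$. They determine $\mu_1,\dots,\mu_r$, and hence $\kappa_r$. Given these sets, $B_{r+k-1,k}$ is a uniformly chosen subset of $A_{r+k-1,k}$ of size $d_k$. So the conditional mean of $\nu_r$ is $\mu_r$, and

$$\mathbf E\langle\kappa_r,\mu_r\rangle=\mathbf E\langle\kappa_r,\nu_r\rangle\ge\mathbf E\langle\kappa_L,\nu_r\rangle .$$

The sets $B_{j,k}$ are pairwise disjoint, so

$$\langle\kappa_L,\nu\rangle\ge H(\nu)=\log L+\sum_k m_k\log(d_k/m_k).$$

The last sum is at least $\mathcal H(X)$, by Gibbs' inequality for the density equal to $m_k/d_k$ on $(n_{k-1},n_k]$. □

The code $\kappa^*$ is cost-stable in the sense of [13]. If it is read as an energy function, all the $\mu_r$ have the same mean energy. Neither this mean nor the list of energy levels is random, so both may be announced to the observer. Only the assignment of energies to states is hidden. Also, nature never looks at the observer's moves, so (ii) holds for randomized strategies as well.

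Lemma 2 leads us to compare $\mathcal H(X)$ with $\mathcal H(UX)$.

**Lemma 3.** If $X$ is regular, then $\mathcal H(UX)$ is finite and

$$\mathcal H(X)-\mathcal H(UX)=1-D(X\|UX).$$

*Proof.* Let $m$ and $f$ be the densities of $X$ and $UX$, so that $f(t)=\int_t^\infty m(x)\,dx/x$. For Borel $\varphi\ge0$, substitution gives $\int_0^{f(t)}\varphi=\int_t^\infty\varphi(f(x))\,m(x)\,dx/x$. Hence

$$\int_0^\infty\!\!\int_0^{f(t)}\varphi(s)\,ds\,dt=\int m\,\varphi(f).$$

For $\varphi=\log^-$ the left side is finite, since $f$ has bounded support. For $\varphi=\log^+$ the right side is at most $\int m\log^+m+1<\infty$. Subtracting, we get $\int m\log f=\int f\log f-1$, which is the assertion. □

The resulting inequality $\mathcal H(X)\le\mathcal H(UX)+1$ is a dual form of the integral Carleman inequality [8]. The next two lemmas will measure how nearly it can be an equality.

Let $\mathrm{Ai}$ and $\mathrm{Bi}$ be the standard solutions of $u''=xu$, and let $-\zeta=-2.3381\ldots$ be the largest zero of $\mathrm{Ai}$. Put

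$$c_*=8\zeta^3/27=3.787\ldots$$

The Airy function enters as the minimizer of Fisher information on a half-line for a given mean. This extremal problem is known from quantum phase estimation, see [2].

**Lemma 4.** Let $c>c_*$. There is a bounded random variable $\xi\ge0$, with bounded density and mean $1$, such that for all large $s$, all $M>0$ and both signs,

$$X=Me^{\pm s\xi}\quad\text{satisfies}\quad D(X\|UX)\le c/s^2 .$$

*Proof.* Let $u$ be the multiple of $\mathrm{Ai}(x-\zeta)$ on $[0,\infty)$ with $\int u^2=1$, and put $u=0$ for $x<0$. Multiply $u''=(x-\zeta)u$ by $u$ and by $xu'$ in turn, and integrate over $(0,\infty)$. This gives

$$\int u'^2=\zeta-\int xu^2,\qquad \int u'^2=2\int xu^2-\zeta .$$

Thus $\int u'^2=\zeta/3$ and $\int xu^2=2\zeta/3$, so $2\int u'^2\cdot(\int xu^2)^2=c_*$. This product is unchanged when the density $u^2$ is dilated. After a smooth cutoff far to the right, a normalization and a dilation, we obtain a Lipschitz function $u$ on $\mathbf R$, with compact support in $[0,\infty)$, such that

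$$\int u^2=\int xu^2=1,\qquad 2\int u'^2<c .$$

Let $\xi$ have the density $\rho=u^2$.

Let $e_s$ be the density of $\pm s^{-1}\log U$, and put $w=\rho*e_s$. Taking logarithms of $X$ and $UX$ shows that

$$D(X\|UX)=\int_{\{w>0\}} w\,\varphi(\rho/w),\qquad \varphi(x)=x\log x-x+1 .$$

Since $e_s$ is a one-sided exponential density, $|\rho-w|=|w'|/s$. The Cauchy–Schwarz inequality gives $w'^2\le4w\,(u'^2*e_s)$. Moreover $\varphi(x)\le\frac12(x-1)^2\,(1+(1-x)^+)$ for $x\ge0$. Therefore

$$s^2D(X\|UX)\le2\int_{\{w>0\}}(u'^2*e_s)\bigl(1+(1-\rho/w)^+\bigr).$$

As $s\to\infty$, $u'^2*e_s\to u'^2$ in $L^1$. The term $(1-\rho/w)^+$ is at most $1$ and tends to $0$ where $\rho>0$, while $u'=0$ almost everywhere on $\{\rho=0\}$. So the upper limit of the right side is at most $2\int u'^2<c$. □

**Lemma 5.** Let $0<c<c_*$. For all large $A$ there are a smooth function $k$ of compact support and a positive number $\sigma=O(A^{-3})$ such that

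$$\tfrac12k(z)^2-k'(z)\le\sigma(z-A)-c/A^2\qquad\text{for } z\ge-1. \tag{4}$$

Uniformly on $\mathbf R$, we have $k=O(A^{-1})$, $k'=O(A^{-2})$ and $k''=O(A^{-3})$.

*Proof.* Define $b<\zeta$ by $c=8b^3/27$, and put $\delta=(\zeta-b)/2$. For small $t>0$ the function

$$u(x)=\mathrm{Ai}(x-b)+t\,\mathrm{Bi}(x-b)$$

is positive on $[-\delta,\infty)$ and has $u'(b)<0$. As $u'(x)\to\infty$, there is $x_0>b$ with $u'(x_0)=0$. Put $\chi=-2u'/u$ on $[-\delta,x_0]$ and $\chi=0$ elsewhere. On $[-\delta,\infty)$ this function is Lipschitz and satisfies, almost everywhere,

$$\tfrac12\chi^2-\chi'\le2(x-b).$$

Indeed, equality holds to the left of $x_0$, and the left side vanishes to the right of $x_0$.

Convolve $\chi$ with a smooth symmetric probability density supported in $[-\delta/2,\delta/2]$. By Jensen's inequality the new $\chi$ satisfies the same inequality for $x>-\delta/2$. Now take $\varepsilon=2b/(3A)$, $k(z)=\varepsilon\chi(\varepsilon z)$ and $\sigma=2\varepsilon^3$. Since $2b\varepsilon^2-\sigma A=c/A^2$, we obtain (4). □

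## THE ABSOLUTE GAME

**Theorem 1.** On a countably infinite state space,

$$R(h)=h+1-\frac{c_*+o(1)}{h^2}\qquad\text{as } h\to\infty .$$

*Proof.* We begin with nature. Let $c>c'>c_*$, and take $\xi$ from Lemma 4 for $c'$. Put $N=\lceil h^8\rceil$ and $X=h^4e^{s\xi}$. Since $\mathcal H(X)=4\log h+s+\log s+\mathcal H(\xi)$, we can choose $s\sim h$ so that

$$\mathcal H(X)+\log N=h+1-c/h^2 .$$

Apply Lemma 2 with $n_k=\lceil h^4(1+h^{-3})^k\rceil$ for $k\ge1$. As $\xi$ is bounded, $K=O(h^4)$ terms suffice. The rounded variable satisfies $X'\le qX$, where $q=1+2h^{-3}$.

The density $f$ of $UX$ is nonincreasing. Gibbs' inequality for the density $f(t/q)/q$ therefore gives

$$\mathcal H(UX')\le\log q-\mathbf E\log f(UX'/q)\le\log q+\mathcal H(UX).$$

By Lemmas 3 and 4, for large $h$,

$$\mathcal H(UX')+\log N\le h-c/h^2+c'/s^2+2h^{-3}\le h .$$

So the sequences of Lemma 2 are consistent. By part (ii) of that lemma,

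$$R(h)\ge\mathcal H(X)+\log(N-K+1)=h+1-c/h^2-O(h^{-4}).$$

We turn to the observer. Let now $0<c<c_*$, and take $k$ and $\sigma$ from Lemma 5 with $A=h$. Writing $z=\log(1/y)$, put

$$\psi(y)=y\,e^{k(z)-k'(z)},\qquad\psi(0)=0 .$$

For large $h$ this function is increasing and satisfies the hypotheses of Lemma 1. Differentiation shows that $G(y)=y\,(k(z)-z-1)$. Apply Lemma 1 with counting measure and $\theta=-(h+1)$.

Fix a round $n$, and write $y=y_n$, $T=T_n>0$ and $z_i=\log(1/y(i))$. The sums below run over the $i$ with $y(i)>0$. Since $H(y/T)\le h$,

$$\sum y(i)\,(z_i-h)\le-T\log T. \tag{5}$$

Adding (2) gives

$$\sum y(i)\,k(z_i)\le-T\log T. \tag{6}$$

As $k=O(1/h)$, it follows for large $h$ that $T\le e$, and hence that all $z_i\ge-1$. For $z\ge-1$, Taylor's formula and (4) give

$$e^{k(z)-k'(z)}\le1+k(z)+\sigma(z-h)-c/h^2+O(h^{-3}).$$

Put $z=z_i$, multiply by $y(i)$ and sum. Using (5), (6) and $-T\log T\le1$, we get

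$$\sum\psi(y(i))\le T(1-c/h^2-\log T)+O(h^{-3})\le e^{-c/h^2}+O(h^{-3}).$$

The last bound depends only on $c$ and $h$. Call it $Q$. Then $\kappa_n=\log(Q/\psi(y_n))$ is a decreasing sequence of codes, and by (1)

$$\langle\kappa_n,\mu_n\rangle\le h+1+\log Q=h+1-c/h^2+O(h^{-3}).$$

Letting $c\to c_*$ in both bounds proves the theorem. □

The closest result of this form known to us is de Bruijn's [3]: the best constant in Carleman's inequality with $n$ terms is $e-(2\pi^2e+o(1))/\log^2n$. There the logarithmic scale is confined to an interval. Here only its mean is bounded, which is why a zero of the Airy function appears instead of $\pi$.

## THE RELATIVE GAME

In this section $X$ is a regular random variable with values in $(0,1]$, and $D(X)=-\mathcal H(X)$ is its divergence from the uniform distribution. Define

$$v(a)=\inf\{D(X)\ :\ D(UX)\ge a\}. \tag{7}$$

Lemma 3 now reads

$$D(X)=D(UX)-1+D(X\|UX). \tag{8}$$

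**Lemma 6.** If $\eta$ is atomless, then $V_\eta(a)\le v(a)$.

*Proof.* Replacing $X$ by $tX$, with $t<1$, adds $\log(1/t)$ to both $D(X)$ and $D(UX)$. So it suffices to show that $V_\eta(a)\le D(X)$ whenever $D(UX)>a$.

Put $X^{(K)}=\lceil KX\rceil/K$. The law of $UX^{(K)}$ tends to that of $UX$ in total variation. By lower semicontinuity of the divergence, we can fix $K$ with $D(UX^{(K)})\ge a$. Apply Lemma 2 to $KX$, with $n_k=k$.

Divide the state space into $NK$ cells of equal $\eta$-measure, and identify them with the states of that lemma. Spread the mass of each cell in proportion to $\eta$. Every $\mu$ in the convex hull of nature's sequence then has finite divergence

$$D(\mu\|\eta)=\log(NK)-H(\mu)\ge D(UX^{(K)})\ge a,$$

where $H(\mu)$ refers to the cells. So the sequence is consistent.

Given a strategy $(\Delta_r)$, put $\kappa_r(B)=-\log\int_Be^{\Delta_r}d\eta$ for each cell $B$. These are decreasing codes, and Jensen's inequality gives $\langle\Delta_r,\mu_r\rangle\le\log(NK)-\langle\kappa_r,\mu_r\rangle$. By Lemma 2 (ii), in some round of some realization the payoff is at most

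$$D(X)+\log\frac N{N-K+1}.$$

Let $N\to\infty$. □

**Lemma 7.** (i) Let $0<c<c_*$. For all large $A$, $D(UX)\le A$ implies $D(X\|UX)\ge c/A^2$.

(ii) $v(a)=a-1+(c_*+o(1))/a^2$ as $a\to\infty$.

*Proof.* (i): We use twice the standard inequality $\langle\varphi,\mu\rangle\le D(\mu\|\nu)+\log\langle e^\varphi,\nu\rangle$, valid for $\varphi$ bounded below. Put $S=-\log X$ and $W=-\log(UX)$. The choice $\varphi(t)=(1-1/A)\log(1/t)$, with $\nu$ uniform, gives

$$\mathbf EW\le A':=\frac{A+\log A}{1-1/A}\sim A .$$

Take $k$ from Lemma 5 for $A'$ and some $c'\in(c,c_*)$. Since $W-S$ is standard exponential and independent of $S$, partial integration gives $\mathbf Ek(S)=\mathbf E(k-k')(W)$. The choice $\varphi=-k$, together with $\log x\le x-1$, yields

$$D(X\|UX)=D(S\|W)\ge\mathbf E\,(1-k+k'-e^{-k})(W)=\mathbf E\,(k'-\tfrac12k^2)(W)+O(A^{-3}).$$

By (4) this is at least $c'/A'^2-O(A^{-3})$, which exceeds $c/A^2$ for large $A$.

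(ii): Let $D(UX)\ge a$. If $D(UX)>a+1$, then $D(X)>a$ by (8). Otherwise (8) and (i) give $D(X)\ge a-1+c/(a+1)^2$. This proves the lower estimate.

For the upper estimate let $c>c'>c_*$, take $\xi$ from Lemma 4 for $c'$, and put $X=e^{-s\xi}$. Then $D(X)=s-\log s-\mathcal H(\xi)$, so we can choose $s\sim a$ with $D(X)=a-1+c/a^2$. By (8), $D(UX)\ge a+c/a^2-c'/s^2\ge a$ for large $a$. □

To reach $v(a)$ the observer needs the right function $\psi$ in Lemma 1. We find it from a differential equation, which also produces nature's best $X$. Differential equations were used in a similar way for online matching by Devanur and Jain [6].

**Lemma 8.** For $0\le p<1$ the equation

$$\psi'(y)=\log\psi(y)-p\log y,\qquad y>0, \tag{9}$$

has exactly one solution $\psi_p$ with $\psi_p(y)\ge y^p$ everywhere and $\psi_p(y)=O(y^p)$ at infinity. It is nondecreasing, and $\psi_p(0):=\psi_p(0+)>0$. For each $y>0$, $\psi_p(y)$ is continuous in $p$. If $p\le q<1$ and $B=e^{2/(1-q)}$, then

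$$y^p\le\psi_p(y)\le e\,(y+B)^p. \tag{10}$$

*Proof.* Take $\psi_0=1$, and let $p>0$. Where a solution meets the lower curve in (10), its slope is $0$, which is less than that of the curve. Where it meets the upper curve, its slope is at least $1$, while that of the curve is at most $eB^{q-1}<1$. So the solution through $(n,n^p)$ continues to the left over all of $(0,n]$ and satisfies (10) there. Any solution satisfying (10) has

$$0\le\psi'(y)\le1+\log(1+B/y). \tag{11}$$

By the Arzelà–Ascoli theorem, a subsequence of these solutions converges as $n\to\infty$ to a solution on $(0,\infty)$ satisfying (10). If $\psi(0+)=0$, then (11) gives $\psi(y)=O(y\log(1/y))$ near $0$, contradicting $\psi\ge y^p$.

For uniqueness, let $0\le p<1$. Two distinct solutions cannot meet, so suppose that $\psi>\tilde\psi$ both have the stated properties. Then $(\log(\psi-\tilde\psi))'\ge1/\psi$, which is at least a positive multiple of $y^{-p}$ for large $y$. Thus $\psi-\tilde\psi$ grows faster than any power, which is impossible.

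Finally, let $p_j\to p<1$. By (10) and (11), every subsequence of $(\psi_{p_j})$ has a further subsequence converging locally uniformly on $(0,\infty)$. By uniqueness, the limit is $\psi_p$. □

Put

$$Z_p=\frac{\psi_p(0)}{1-p},\qquad \ell_p(a)=pa-(1-p)\log Z_p .$$

In particular $\ell_0=0$. With $G(y)=\int_0^y\log\psi_p$, integration of (9) gives

$$\psi_p(y)=(1-p)Z_p+G(y)-p\,(y\log y-y). \tag{12}$$

**Lemma 9.** For $0\le p<1$ there is a regular $X_p$ with values in $(0,1]$ such that $a_p:=D(UX_p)$ satisfies $D(X_p)=\ell_p(a_p)$. The map $p\mapsto a_p$ is continuous, $X_0$ is uniform, and $a_0=1-\gamma$.

*Proof.* Write $\psi=\psi_p$ and put

$$F(y)=\exp\Bigl(-\int_0^y\frac{dz}{\psi(z)}\Bigr),\qquad Z=\int_0^\infty F,\qquad J=\int_0^\infty(1+\log y)F(y)\,dy .$$

By (10), $F$ decreases from $1$ to $0$ faster than any power. This justifies the partial integrations below. Note that $-F'=F/\psi$ and $J=\int y\log y\,(-F')\,dy$.

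Let $Y$ have the density $F/Z$, and put $X_p=F(Y)$. At the point $t=F(y)$ the density of $X_p$ is $\psi(y)/Z$, and that of $UX_p$ is $\mathbf E[1/F(Y);\,Y\le y]=y/Z$. Hence

$$D(X_p)=\frac1Z\int F\log\psi-\log Z,\qquad a_p=\frac JZ-\log Z. \tag{13}$$

By (9), $(F\log\psi)'=pF'\log y$. Multiplying by $y$ and integrating, we get

$$\int F\log\psi=pJ. \tag{14}$$

Next integrate (12) against the probability density $-F'=F/\psi$. This gives

$$Z=(1-p)Z_p+\int F\log\psi-pJ+pZ .$$

So $Z=Z_p$ by (14), and then (13) and (14) give $D(X_p)=\ell_p(a_p)$.

For $p\le q<1$, (10) shows that $1/\psi_p(z)\le\max(1,z^{-q})$ and that $F$ is bounded by one rapidly decreasing function. By Lemma 8 and dominated convergence, $F(y)$, $Z$ and $J$ are continuous in $p$, and so is $a_p$. For $p=0$ we have $\psi=1$, $F(y)=e^{-y}$, $Z=1$ and $J=1+\Gamma'(1)=1-\gamma$. □

**Theorem 2.** For every $a\ge0$,

$$v(a)=\max_{0\le p<1}\ell_p(a), \tag{15}$$

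and for every reference distribution $\eta$ the observer has a strategy guaranteeing the payoff $v(a)$ in every round. If $\eta$ is atomless, this strategy is optimal:

$$V_\eta(a)=v(a)=\min\{D(X):D(UX)\ge a\}.$$

*Proof.* We first show that the observer can guarantee $\ell_p(a)$, for any $p$, $a$ and $\eta$. For $p=0$, play $\Delta_n=0$. For $p>0$, apply Lemma 1 with $\lambda=\eta$, $g_n=d\mu_n/d\eta$, $\psi=\psi_p$ and $\theta=p(a+\log Z_p)$, and play

$$\Delta_n=\log\frac{\psi_p(y_n)}{Z_p}.$$

These functions increase with $n$, and by (1) the payoff is at least $\theta-\log Z_p=\ell_p(a)$. Inequality (3) used only consistency, so it still holds. For $T_n>0$, (12), (2) and (3) give

$$\int\psi_p(y_n)\,d\eta\le(1-p)Z_p+p\,T_n\Bigl(1+\log\frac{Z_p}{T_n}\Bigr)\le Z_p .$$

For $T_n=0$ the integral equals $(1-p)Z_p$. In both cases $\Delta_n$ is a codeimprovement.

Applying this to an atomless $\eta$ and using Lemma 6, we see that $\ell_p\le v$ everywhere. By Lemma 9 and (7), $\ell_p(a_p)=D(X_p)\ge v(a_p)$. Hence

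$$v(a_p)=\ell_p(a_p)=D(X_p). \tag{16}$$

For $a\le a_0$, the uniform variable $X_0$ shows that $v(a)=0=\ell_0(a)$.

It remains to show that every $a>a_0$ equals some $a_p$. By continuity it is enough to show that the $a_p$ are unbounded. Suppose they are bounded. By (8) and Lemma 7 (i) there is $\delta>0$ with $\ell_p(a_p)\ge a_p-1+\delta$ for all $p$. Since $a_p\ge0$, we get for every $a$

$$v(a)\ge\ell_p(a)=\ell_p(a_p)+p(a-a_p)\ge pa-1+\delta .$$

Letting $p\to1$ gives $v(a)\ge a-1+\delta$ for all $a$, contrary to Lemma 7 (ii).

This proves (15) and the guarantee, and shows that the infimum in (7) is attained. Optimality for atomless $\eta$ follows from Lemma 6. □

**Theorem 3.** Let $\eta$ be atomless. Then $V_\eta(a)=0$ for $0\le a\le1-\gamma$, and $V_\eta(a)>0$ for $a>1-\gamma$. The function $V_\eta$ is convex, and

$$V_\eta(a)=a-1+\frac{c_*+o(1)}{a^2}\qquad\text{as } a\to\infty .$$

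*Proof.* We have seen that $v=0$ on $[0,a_0]$. If $a>a_0$, then $a=a_p$ for some $p$, and $v(a)=D(X_p)$ by (16). If this were $0$, then $X_p$ would be uniform and $a_p$ would equal $a_0$. Convexity follows from (15), and the expansion is Lemma 7 (ii). □

Thus, for atomless $\eta$ and $0<a\le1-\gamma$, no positive fraction of the gain in Theorem 9 of [13] can be guaranteed incrementally. For $a>1-\gamma$ a positive gain can be guaranteed with every reference distribution.

Two cases are left open. We have determined $R(h)$ only asymptotically. For a reference distribution with atoms we have proved only that $V_\eta(a)\ge v(a)$. The proof of Lemma 6 does show that no larger guarantee holds simultaneously for all uniform distributions on finite sets.
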